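# Limits of Additive Balance Equations for Selecting Top-$m$ Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the static sampling ratios that maximize the large deviations rate of the probability of false selection when the top $m$ of $k$ alternatives are to be selected. For normal outputs, Zhang et al. (2023) prove that these ratios satisfy a balance equation, with one term per alternative, whichever pairwise comparisons are binding. We determine how far this result extends within natural exponential families. If the variance function is the $3/2$ power of a polynomial of degree at most two, we construct such an equation for all $k$ and $m$. Five types of families qualify, among them the inverse Gaussian. For every fixed $k\ge7$ and every $m$, we prove a converse for equations whose terms are real-analytic functions of one alternative's mean, its sampling ratio and the optimal rate. Apart from the budget constraint, the five types admit no second independent equation, and all other families admit none. This excludes Bernoulli, Poisson and exponential outputs. Finally, for normal outputs with known variances, the balance equation and comparisons with the two boundary alternatives secure at least $2(\sqrt2-1)\approx82.8\%$ of the optimal rate. This constant is sharp whenever $2\le m\le k-2$.

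## 1. Introduction

In ranking and selection, a limited number of simulation replications must be divided among $k$ alternatives with unknown means. When the goal is to find the $m$ alternatives with the largest means, a standard benchmark is the vector $r^*$ of static sampling ratios under which the probability of false selection (PFS) decays at the largest exponential rate. Glynn and Juneja (2004) introduce this benchmark for $m=1$. Zhang et al. (2023) develop it for general $m$, building on the approximate formulations of Gao and Chen (2015, 2016).

The rate is the minimum of $m(k-m)$ pairwise rates. For $1<m<k-1$, it is not known in advance which pairs attain the minimum at $r^*$, so the optimality conditions split into many cases. Theorem 3 of Zhang et al. (2023) shows that for normal outputs one equation is valid in all of them. With the alternatives numbered by decreasing mean,

$$\sum_{i=1}^m\frac{(r_i^*)^2}{\sigma_i^2}=\sum_{j=m+1}^k\frac{(r_j^*)^2}{\sigma_j^2}.\tag{1}$$

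Each term of (1) involves a single alternative. A procedure can therefore use the sign of the imbalance to decide which group to sample, as in Gao and Chen (2015) and, for $m=1$, Chen and Ryzhov (2019).

There are two natural ways to try to improve this theorem. The first is to leave the normal family. For exponential and Bernoulli outputs, Remark 8 of Zhang et al. (2023) gives conditions that equalize pairwise rates, but no counterpart of (1). For $m=1$, Glynn and Juneja (2004) have an equation for general distributions, which Chen and Ryzhov (2023) use sequentially. Each of its terms involves two alternatives, however, and it relies on all pairs being binding.

The second way is to supplement (1). You et al. (2023) show that (1) and the equal-rate conditions together are not sufficient for optimality. Complete conditions are given by You et al. (2023) and Qin and You (2023), but they use Lagrange multipliers or depend on which pairs are binding. To our knowledge, it has not been determined whether other equations of the form (1) exist.

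One can also avoid the cases by accepting a suboptimal rate. Chen et al. (2008) compare every alternative with a common threshold, and Zhang et al. (2016) use alternative $m$ or $m+1$ as the reference. Goldberger and Rudi (2026) prove that a sequential threshold rule attains at least half of the optimal posterior rate for a broad class of distributions.

This paper makes three contributions.

- We extend (1) to every natural exponential family whose variance function $V$ is such that $V^{2/3}$ is a polynomial of degree at most two. There are five types of such families. For three of them, the equation has a new term containing the optimal rate.
- For each fixed $k\ge7$ and each $m$, we find all real-analytic additive equations satisfied by $r^*$ in a natural exponential family. They are generated by the budget constraint and, in those five types, by our equation. In every other family, no policy driven by the sign of a nontrivial score of this form converges to $r^*$ on all instances.
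- For normal outputs, we show that one easily computed solution of the conditions of Zhang et al. (2023) has at least $2(\sqrt2-1)$ times the optimal rate. We construct matching examples for all $2\le m\le k-2$.

All rates in this paper are those of static allocations. The error exponent of an adaptive procedure can be different (Li and Wan 2026).

Section 2 sets up the problem. Section 3 constructs the balance equations, and Section 4 shows that there are no others. Section 5 gives the sharp efficiency bound, and Section 6 concludes. The proofs are in the appendix.

## 2. Problem Formulation

### 2.1. Sampling Distributions

Let $\psi$ be the cumulant function of a nondegenerate steep natural exponential family on $\mathbb R$, and let $\Theta$ be the interior of its domain. Then $\psi$ is real-analytic and $\psi''>0$ on the interval $\Theta$. The set of means is $M=\psi'(\Theta)$, and the variance function is defined by $V(\psi'(\theta))=\psi''(\theta)$.

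Alternative $\ell$ has a parameter $\theta_\ell\in\Theta$ and a fixed, known dispersion $\sigma_\ell^2>0$. All replications are independent, and those of alternative $\ell$ have cumulant generating function $\lambda\mapsto[\psi(\theta_\ell+\sigma_\ell^2\lambda)-\psi(\theta_\ell)]/\sigma_\ell^2$. Their mean is $\mu_\ell=\psi'(\theta_\ell)$ and their variance is $\sigma_\ell^2V(\mu_\ell)$. Normal outputs correspond to $\psi(\theta)=\theta^2/2$. For Bernoulli, Poisson and exponential outputs, $\sigma_\ell=1$.

An *instance* is a vector $\mu\in M^k$ with $\mu_1>\dots>\mu_k$. Throughout, $1\le m<k$, the index $i$ ranges over $\{1,\dots,m\}$, and $j$ ranges over $\{m+1,\dots,k\}$.

### 2.2. Optimal Sampling Ratios

Define

$$D(\theta,\eta)=\psi(\theta)-\psi(\eta)-\psi'(\eta)(\theta-\eta),\qquad G_{ij}(n)=\min_{\eta\in\Theta}\{n_iD(\theta_i,\eta)+n_jD(\theta_j,\eta)\}.$$

The rate function of alternative $\ell$ at the point $\psi'(\eta)$ is $D(\theta_\ell,\eta)/\sigma_\ell^2$. By Theorem 2 of Zhang et al. (2023), the PFS under sampling ratios $r$ therefore decays at the rate

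$$z(\mu,r)=\min_{i,j}G_{ij}(r_1/\sigma_1^2,\dots,r_k/\sigma_k^2).$$

Let $r^*$ maximize this rate over the simplex, and let $z^*$ be the maximum. Since $G_{ij}$ is homogeneous of degree one, the substitution $n_\ell=r_\ell/(z\sigma_\ell^2)$ gives the equivalent problem

$$\frac1{z^*}=\min\Big\{\sum_{\ell=1}^k\sigma_\ell^2n_\ell:\ n>0,\ G_{ij}(n)\ge1\text{ for all }i,j\Big\}.\tag{2}$$

A pair is *binding* if $G_{ij}(n)=1$.

Square brackets denote divided differences. In particular, $\psi[\cdot,\cdot,\cdot]$ is symmetric, real-analytic and positive on $\Theta^3$. On the set $\mathcal T=\{(\beta,\eta,\alpha)\in\Theta^3:\beta<\eta,\ \beta<\alpha\}$, put

$$v=(\alpha-\eta)(\alpha-\beta)\psi[\beta,\eta,\alpha],\qquad w=(\eta-\beta)(\alpha-\beta)\psi[\beta,\eta,\alpha],\qquad H=\frac{\psi[\eta,\eta,\alpha]}{w^2\,\psi[\eta,\eta,\beta]}.\tag{3}$$

**Lemma 1.** *(i) For $n_i,n_j>0$, the minimum in $G_{ij}(n)$ is attained only at $\eta_{ij}=(n_i\theta_i+n_j\theta_j)/(n_i+n_j)$. The pair is binding if and only if $(n_i,n_j)=(1/v,1/w)$ at some triple $(\theta_j,\eta,\theta_i)$ with $\theta_j<\eta<\theta_i$. In that case $\eta=\eta_{ij}$ and $D(\theta_i,\eta)/D(\theta_j,\eta)=v^2H$.*

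*(ii) A feasible $n$ solves (2) if and only if there are $\lambda_{ij}\ge0$, vanishing on nonbinding pairs, such that for all $i$ and $j$,*

$$\sum_j\lambda_{ij}D(\theta_i,\eta_{ij})=\sigma_i^2,\qquad\sum_i\lambda_{ij}D(\theta_j,\eta_{ij})=\sigma_j^2.\tag{4}$$

*The vector $r^*$ is unique, positive and continuous in $\mu$.*

Part (ii) is essentially known. Conditions (4) are the Karush–Kuhn–Tucker (KKT) conditions used by Zhang et al. (2023) and You et al. (2023), and the latter also prove uniqueness in their setting.

### 2.3. Additive Scores

An *additive score* is a function

$$\Phi(\mu,r,z)=\sum_{\ell=1}^kf_\ell(\mu_\ell,r_\ell,z),$$

where each $f_\ell$ is real-analytic on $M\times(0,1)\times(0,\infty)$. The functions $f_\ell$ may differ from one another and may depend on $k$, $m$, the family and all the dispersions. The score is *exact* if $\Phi(\mu,r^*,z^*)=0$ for every instance.

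The budget constraint gives the exact score $\sum_\ell r_\ell-1$ in every family. Equation (1) gives a second one in the normal family.

## 3. Balance Equations Beyond Normal Distributions

We call the family *conic* if, for some constants $q,q_1,q_0$,

$$V(\mu)^{2/3}=q\mu^2+2q_1\mu+q_0,\qquad\mu\in M.\tag{5}$$

The name comes from the next lemma, a form of Monge's classical differential equation for conics. Write $h=(\psi'')^{-1/3}$.

**Lemma 2.** *The family is conic if and only if a nonzero polynomial $C$ in two variables, of degree at most two, vanishes on the graph of $\psi$. In that case, $C$ can be scaled so that $C(\theta,\psi(\theta)-u)=2h(\theta)u+qu^2$ for all $\theta\in\Theta$ and $u\in\mathbb R$.*

For a conic family, let $\omega(\theta,n)=2h(\theta)n^2+qn$.

**Lemma 3.** *In a conic family, $\omega(\beta,1/w)=(2h(\alpha)+qv)H$ on $\mathcal T$. Consequently, every binding pair satisfies*

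$$\omega(\theta_i,n_i)D(\theta_i,\eta_{ij})=\omega(\theta_j,n_j)D(\theta_j,\eta_{ij}).\tag{6}$$

Identity (6) lets us eliminate the multipliers from (4) without knowing which of them are positive. Define

$$\Phi_0(\mu,r,z)=\sum_{i=1}^m\left(\frac{r_i^2}{\sigma_i^2V(\mu_i)^{1/3}}+\frac q2zr_i\right)-\sum_{j=m+1}^k\left(\frac{r_j^2}{\sigma_j^2V(\mu_j)^{1/3}}+\frac q2zr_j\right).\tag{7}$$

**Theorem 1.** *In a conic family, $\Phi_0(\mu,r^*,z^*)=0$ for all $k$, $m$, dispersions and instances.*

For $V=1$, this is (1). The other possibilities are as follows.

**Proposition 1.** *Up to an affine transformation of the outputs and a positive constant factor in $V$, the conic families are the five in Table 1.*

**Table 1.** Conic families and their terms in (7) when $\sigma_\ell=1$.

| Family | $\psi(\theta)$ | $V(\mu)$ | Term in (7) |
|---|---|---|---|
| Normal | $\theta^2/2$ | $1$ | $r^2$ |
| Poisson sum of exponentials | $-4/\theta,\ \theta<0$ | $\mu^{3/2}$ | $r^2/\sqrt\mu$ |
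| Inverse Gaussian | $-\sqrt{-2\theta},\ \theta<0$ | $\mu^3$ | $r^2/\mu+zr/2$ |
| Normal inverse Gaussian | $-\sqrt{1-\theta^2},\ \theta^2<1$ | $(\mu^2+1)^{3/2}$ | $r^2/\sqrt{\mu^2+1}+zr/2$ |
| One plus a Poisson sum of M/M/1 busy periods | $-\sqrt{\theta^2-1},\ \theta<-1$ | $(\mu^2-1)^{3/2}$ | $r^2/\sqrt{\mu^2-1}+zr/2$ |

The distributions themselves are classical; see Jørgensen (1997), Barndorff-Nielsen (1997) and Feller (1971).

**Remark 1.** Theorem 1 is not obtained by inserting the true variances into (1). Take two inverse Gaussian alternatives with means $1$ and $1/3$ and unit dispersions. Then $r^*=(5/8,3/8)$ and $z^*=1/4$, and both sums in (7) equal $15/32$. The two values of $(r_\ell^*)^2/V(\mu_\ell)$ are $25/64$ and $243/64$.

## 4. Nonexistence of Other Additive Equations

### 4.1. Classification of Exact Scores

To constrain an exact score, we move several means at once while keeping the optimal rate and the data of alternatives $m$ and $m+1$ fixed. This leads to the following functional equation for a single term.

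**Lemma 4.** *Let $w_0>0$, and let $g$ be real-analytic on $\Theta\times(w_0,\infty)$. Suppose that on a nonempty open set of triples with $\beta<\eta<\alpha$ and $w>w_0$,*

$$g(\beta,w)=a(\alpha,v)H+\frac{b(\alpha,v)}w+c(\alpha,v)\tag{8}$$

*for some functions $a,b,c$. Then $g(\beta,w)=a_0\,\omega(\beta,1/w)+b_0/w+c_0$ for some constants, where the first term is absent if the family is not conic. If $a=b=0$ in (8), then $g$ is constant.*

The proof shows that a nontrivial solution places the graph of $\psi$ on a family of curves of degree at most five, each with a triple point on the graph. This forces the graph to be a conic.

**Theorem 2.** *Fix $k\ge7$, $1\le m<k$, the family and the dispersions. Let $\Phi$ be an additive score as defined in Section 2.3.*

*(i) If the family is not conic, then $\Phi$ is exact if and only if*

$$\Phi(\mu,r,z)=b(z)\Big(\sum_\ell r_\ell-1\Big)$$

*for a real-analytic function $b$.*

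*(ii) If the family is conic, then $\Phi$ is exact if and only if*

$$\Phi(\mu,r,z)=a(z)\,\Phi_0(\mu,r,z)+b(z)\Big(\sum_\ell r_\ell-1\Big)$$

*for real-analytic functions $a$ and $b$.*

**Remark 2.** The variance functions $\mu(1-\mu)$, $\mu$, $\mu^2$ and $\mu(1+\mu)$ all violate (5). Part (i) therefore covers Bernoulli, Poisson, gamma (including exponential) and geometric outputs. For normal outputs, part (ii) shows that the insufficiency found by You et al. (2023) cannot be repaired by another exact additive score when $k\ge7$. Theorem 2 does not restrict equations whose terms involve two alternatives.

**Remark 3.** In the fixed-confidence problem of You et al. (2023), the Kullback–Leibler divergence has its arguments reversed. This replaces $\psi$ by its convex conjugate and exchanges $\theta$ with $\mu$. The proofs of Theorems 1 and 2 use only that $\psi$ is real-analytic with $\psi''>0$, and the dual of a conic is a conic. The same five types are therefore the exceptions in that problem, with terms $V(\mu_\ell)^{1/3}r_\ell^2/\sigma_\ell^2+(q_1^2-qq_0)zr_\ell/2$.

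### 4.2. Consequence for Sequential Policies

Let $\hat\mu^{(t)}$ and $r^{(t)}$ be the sample means and sampling ratios after $t$ replications. A policy *follows* $\Phi$ if it acts as follows whenever the sample means are distinct and lie in $M$. It orders the alternatives by sample mean and evaluates $\Phi$ at $(\hat\mu^{(t)},r^{(t)},z(\hat\mu^{(t)},r^{(t)}))$. It samples inside the estimated top-$m$ set if the value is negative, and outside it if the value is positive. All other choices are unrestricted. The procedure of Gao and Chen (2015) with known variances follows the score given by (1).

**Corollary 1.** *Suppose that the family is not conic, $k\ge7$, and the additive score $\Phi$ is not identically zero on $\{\sum_\ell r_\ell=1\}$. Then there is a nonempty open set of instances on which every policy following $\Phi$ has $\Pr\{r^{(t)}\to r^*\}=0$.*

## 5. Efficiency of a Single Balance Equation

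We now ask how much (1) can deliver for normal outputs without identifying the binding pairs. Let $r^{\mathrm b}$ be the positive allocation that satisfies (1) and gives the same rate to all $k-1$ pairs containing $m$ or $m+1$. The proof of the next theorem shows that $r^{\mathrm b}$ exists, is unique, and is found by minimizing a convex function of one variable. It also shows that these $k-1$ pairs attain the minimum rate. Thus $r^{\mathrm b}$ satisfies both conditions in Theorem 3 of Zhang et al. (2023).

**Theorem 3.** *For normal outputs with arbitrary known variances, every instance satisfies*

$$z(\mu,r^{\mathrm b})\ge2(\sqrt2-1)\,z^*.$$

*For every $k$ and $m$ with $2\le m\le k-2$, the infimum of $z(\mu,r^{\mathrm b})/z^*$ over means and variances equals $2(\sqrt2-1)$.*

**Remark 4.** Resolving all cases of the optimality conditions can therefore improve the rate of this single case by a factor of at most $(1+\sqrt2)/2\approx1.207$, for any number of alternatives. This factor is already approached with $k=4$ and $m=2$, the setting of Table 1 in Zhang et al. (2023).

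## 6. Conclusions

The balance equation for selecting top-$m$ alternatives extends from normal outputs to the five types of natural exponential families whose cumulant function traces a conic. For $k\ge7$, no other natural exponential family has a nontrivial real-analytic additive equation, and no conic family has a second one. For normal outputs, the boundary allocation determined by this equation attains at least $2(\sqrt2-1)$ of the optimal static rate, and the constant is sharp. We have not classified the exact scores for $k\le6$, nor found the efficiency constants of the other four conic types.

## Appendix

### A.1. Proofs for Sections 2 and 3

#### Proof of Lemma 1

(i) The formula for $\eta_{ij}$ follows from $\partial_\eta D(\theta,\eta)=-\psi''(\eta)(\theta-\eta)$. At $(\beta,\eta,\alpha)=(\theta_j,\eta_{ij},\theta_i)$, the terms containing $\psi'(\eta)$ cancel, so

$$G_{ij}(n)=n_i\psi(\alpha)+n_j\psi(\beta)-(n_i+n_j)\psi(\eta)=(n_i+n_j)(\alpha-\eta)(\eta-\beta)\psi[\beta,\eta,\alpha].$$

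We have $(n_i+n_j)(\eta-\beta)=n_i(\alpha-\beta)$ and $(n_i+n_j)(\alpha-\eta)=n_j(\alpha-\beta)$. Hence $G_{ij}(n)=n_iv=n_jw$. Conversely, for any $\eta\in(\beta,\alpha)$, the weights $(1/v,1/w)$ are proportional to $(\eta-\beta,\alpha-\eta)$ and give the weighted mean $\eta$. The last claim follows from $D(\theta,\eta)=(\theta-\eta)^2\psi[\eta,\eta,\theta]$.

(ii) The rate is continuous in $(\mu,r)$, positive inside the simplex and zero on its boundary. A maximizer therefore exists and is positive. Problem (2) is convex and strictly feasible, and $\partial G_{ij}/\partial n_\ell=D(\theta_\ell,\eta_{ij})$ for $\ell\in\{i,j\}$. Its KKT conditions are thus (4).

Let $n$ be optimal, with multipliers $\lambda_{ij}$ and minimizers $\eta_{ij}$. For any feasible $\tilde n$,

$$\sum_\ell\sigma_\ell^2\tilde n_\ell=\sum_{i,j}\lambda_{ij}\big(\tilde n_iD(\theta_i,\eta_{ij})+\tilde n_jD(\theta_j,\eta_{ij})\big)\ge\sum_{i,j}\lambda_{ij}G_{ij}(\tilde n)\ge\sum_{i,j}\lambda_{ij}=\sum_\ell\sigma_\ell^2n_\ell.$$

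Equality forces every pair with $\lambda_{ij}>0$ to be binding under $\tilde n$, with the same minimizer. By (4), these pairs cover all alternatives, so (i) gives $\tilde n=n$. Uniqueness and compactness of the simplex give continuity. ∎

#### Proof of Lemma 2

Write a polynomial of degree at most two as

$$C(\theta,y)=qy^2+2(q_1\theta+e)y+q_0\theta^2+e_1\theta+e_0.$$

Put $Q(\mu)=q\mu^2+2q_1\mu+q_0$ and $\tilde h=-(q\psi+q_1\theta+e)$. Direct calculation gives

$$C(\theta,\psi-u)=C(\theta,\psi)+2\tilde hu+qu^2,\qquad\frac{d^2}{d\theta^2}C(\theta,\psi(\theta))=2\big(Q(\psi')-\tilde h\psi''\big).\tag{9}$$

Suppose that $C\ne0$ vanishes on the graph. Then $\tilde h\psi''=Q(\psi')$. Differentiating and using $Q'(\psi')=-2\tilde h'$ gives $3\tilde h'\psi''+\tilde h\psi'''=0$, so $\tilde h^3\psi''$ is constant. If the constant were zero, strict convexity would give $q=q_1=e=0$, and then $C=0$. We can therefore scale $C$ so that $\tilde h=h$. Then $Q(\psi')=(\psi'')^{2/3}$, which is (5), and (9) gives the stated formula.

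Conversely, (5) gives $h=Q(\psi')^{-1/2}$, and hence $h'=-(q\psi'+q_1)$. Choose $e$ so that $\tilde h=h$. By (9), $C(\theta,\psi(\theta))$ is affine in $\theta$, and it vanishes for suitable $e_1$ and $e_0$. ∎

#### Proof of Lemma 3

Let $\beta<\eta<\alpha$, and let $L$ be the affine function that agrees with $\psi$ at $\beta$ and $\eta$. Put

$$u(\theta)=\psi(\theta)-L(\theta)=(\theta-\beta)(\theta-\eta)\psi[\beta,\eta,\theta].$$

By Lemma 2, $u(2h+qu)=C(\theta,L(\theta))$. This is a polynomial in $\theta$ of degree at most two that vanishes at $\beta$ and $\eta$. Thus $\psi[\beta,\eta,\theta]\,(2h(\theta)+qu(\theta))$ does not depend on $\theta$. Comparing $\theta=\alpha$ with $\theta=\eta$ gives

$$\psi[\beta,\eta,\alpha]\,(2h(\alpha)+qv)=2h(\eta)\,\psi[\eta,\eta,\beta].$$

The same argument with $\alpha$ and $\beta$ exchanged gives

$$\psi[\beta,\eta,\alpha]\,(2h(\beta)+qw)=2h(\eta)\,\psi[\eta,\eta,\alpha].$$

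Dividing yields $(2h(\beta)+qw)/w^2=(2h(\alpha)+qv)H$. This extends analytically to the convex set $\mathcal T$. For a binding pair it reads $\omega(\theta_j,n_j)=\omega(\theta_i,n_i)\,v^2H$, and Lemma 1(i) gives (6). ∎

#### Proof of Theorem 1

Let $n$ solve (2), and write $\omega_\ell=\omega(\theta_\ell,n_\ell)$. By (4) and (6),

$$\sum_i\sigma_i^2\omega_i=\sum_{i,j}\lambda_{ij}\omega_iD(\theta_i,\eta_{ij})=\sum_{i,j}\lambda_{ij}\omega_jD(\theta_j,\eta_{ij})=\sum_j\sigma_j^2\omega_j.$$

Substitute $n_\ell=r_\ell^*/(z^*\sigma_\ell^2)$ and multiply by $(z^*)^2/2$. ∎

#### Proof of Proposition 1

An affine change of the outputs reduces the polynomial in (5) to a positive multiple of one of $1$, $\mu$, $\mu^2$, $\mu^2+1$, $\mu^2-1$ and $1-\mu^2$. For $\mu^2$ and $\mu^2-1$, a reflection lets us assume that the means are positive. The equation $\psi''=V(\psi')$ determines $\psi$ up to a shift of $\theta$ and an additive constant, so $V$ determines the family.

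The first four rows of Table 1 are standard infinitely divisible families. For the fifth, with $I_1$ the modified Bessel function,

$$-\sqrt{\theta^2-1}=\theta+\int_0^\infty e^{\theta u}\frac{I_1(u)}u\,du,\qquad\theta<-1.$$

This describes a shifted compound Poisson law whose jump density, proportional to $e^{\theta u}I_1(u)/u$, is that of an M/M/1 busy period. Differentiation verifies the five variance functions. By infinite divisibility, all their positive multiples occur.

It remains to exclude $V=(1-\mu^2)^{3/2}/p$ with $p>0$. In that case we may take $\psi=\sqrt{p^2+\theta^2}$. The Laplace transform of a positive measure is singular at each finite endpoint of its interval of convergence (Widder 1941, Chapter II). Hence $\Theta=\mathbb R$ and $e^\psi$ is entire, which makes $\psi'$ meromorphic. This is impossible, because $(\psi')^2=\theta^2/(p^2+\theta^2)$ has simple poles. ∎

### A.2. Proofs for Section 4

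We use two consequences of (3). On $\mathcal T$,

$$\frac{\partial v}{\partial\eta}=-(\alpha-\beta)\psi[\beta,\eta,\eta]<0,\qquad\frac{\partial w}{\partial\eta}=(\alpha-\beta)\psi[\eta,\eta,\alpha]>0.\tag{10}$$

In particular, $(\beta,\alpha,v)$ are analytic coordinates on $\mathcal T$. We write $\partial$ for differentiation in $\beta$ with $\alpha$ and $v$ held fixed.

#### Proof of Lemma 4

*Step 1: continuation to the surface $\eta=\alpha$.* Regard $g(\beta,w)$ as a function on $\mathcal T\cap\{w>w_0\}$. Let $W$ be the determinant with rows $(\partial^pg,\ \partial^pH,\ \partial^p(1/w))$ for $p=1,2,3$. By (8), $W$ vanishes near some triple $(\beta_1,\eta_1,\alpha_1)$ with $\eta_1<\alpha_1$. It therefore vanishes on the connected component $\mathcal K$ of $\mathcal T\cap\{w>w_0\}$ containing that triple.

For $\beta=\beta_1$, the function $w$ is symmetric in $(\eta,\alpha)$, and by (10) it is strictly increasing in each of them. Its level set through $(\eta_1,\alpha_1)$ in the square $[\eta_1,\alpha_1]^2$ is thus a continuous curve ending at $(\alpha_1,\eta_1)$. Hence $\mathcal K$ meets the surface $\eta=\alpha$, which is the surface $v=0$.

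On this surface, put $x=\beta-\alpha$, $y=D(\beta,\alpha)$ and $\kappa=\psi''(\alpha)/2$. Then

$$w=y,\qquad\psi[\alpha,\alpha,\beta]=y/x^2,\qquad H=\kappa x^2/y^3,\qquad y=\kappa x^2+O(x^3).$$

For fixed $\alpha$, the functions $H$ and $1/w$ have poles of orders four and two at $x=0$. Their derivatives in $\beta$ are therefore linearly independent. So the minor of $W$ with rows $(\partial^pH,\ \partial^p(1/w))$, $p=1,2$, has only isolated zeros in $\beta$.

Choose a small box in the coordinates $(\beta,\alpha,v)$, contained in $\mathcal K$ and centered on $v=0$, on which this minor is nonzero. On the box, define new analytic functions $a$ and $b$ by

$$\partial^pg=a\,\partial^pH+b\,\partial^p(1/w),\qquad p=1,2.$$

Since $W=0$, the equation also holds for $p=3$. Differentiating the first two equations then gives $\partial a=\partial b=0$. Thus (8) holds on the box, with analytic coefficients $a,b,c$ that depend only on $(\alpha,v)$.

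*Step 2: a polynomial equation.* In the coordinates $(\beta,\eta,\alpha)$, apply $Y=\partial/\partial\alpha-\partial/\partial\eta$ to (8) at a point of the box with $\eta=\alpha$. By symmetry $Yw=0$, and therefore $Yg=0$. From (3),

$$Y\alpha=1,\qquad Yv=-\frac{2y}x,\qquad\frac{YH}H=-\tau+\frac{2\psi[\alpha,\alpha,\alpha,\beta]}{\psi[\alpha,\alpha,\beta]}=-\tau+\frac{2(y-\kappa x^2)}{xy},$$

where $\tau=\psi'''(\alpha)/(3\psi''(\alpha))$. Multiplying the resulting equation by $xy^4$ gives $\Pi_\alpha(x,y)=0$, where

$$\Pi_\alpha(x,y)=\kappa x^2\big[2a(y-\kappa x^2)+(a_\alpha-\tau a)xy-2a_vy^2\big]+y^3(b_\alpha x-2b_vy)+y^4(c_\alpha x-2c_vy).\tag{11}$$

Here subscripts on $a,b,c$ denote partial derivatives, and all coefficients are evaluated at $(\alpha,0)$.

For fixed $\alpha$, the equation holds on an interval of $\beta$, and hence on all of $\Theta$ by analyticity. The pair $(x,y)$ is an invertible affine image of $(\beta,\psi(\beta))$. Thus $\Pi_\alpha$ is a polynomial of degree at most five that vanishes on the graph of $\psi$.

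If $a(\alpha,0)=0$, the remaining monomials in (11) are $x^3y$, $x^2y^2$, $xy^3$, $y^4$, $xy^4$ and $y^5$. Along the graph they vanish at $x=0$ to the distinct orders $5,6,\dots,10$, so all their coefficients are zero. At each point $(\alpha,0)$ of the box, we conclude that

$$a=0\quad\Longrightarrow\quad a_\alpha=b_\alpha=c_\alpha=0.\tag{12}$$

*Step 3: if $a(\cdot,0)$ is not identically zero, the family is conic.* In this case $\Pi_\alpha\ne0$ for all $\alpha$ in an interval on which $a(\alpha,0)\neq0$. Analytic functions on $\Theta$ form an integral domain, so some irreducible real polynomial $C$ vanishes on the graph. Two coprime polynomials have finitely many common zeros, so $C$ divides every polynomial that vanishes on the graph.

The derivative of $C$ in its second variable is a nonzero polynomial of lower degree. It is not divisible by $C$, so it has only isolated zeros along the graph. Choose $\alpha$ outside these zeros with $a(\alpha,0)\ne0$. In the coordinates $(x,y)$, the graph is tangent to the $x$-axis, so the lowest-degree part of $C$ is a nonzero multiple of $y$.

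The lowest-degree part of $\Pi_\alpha$ is $2a\kappa x^2y$. Writing $\Pi_\alpha=CR$, we find that the lowest-degree part of $R$ is a nonzero multiple of $x^2$. Hence $\deg C\le3$.

Suppose that $\deg C=3$. Then $\deg\Pi_\alpha=5$ and $R$ is a constant multiple of $x^2$. Since $x^2$ divides $\Pi_\alpha$, (11) gives $b_\alpha=b_v=c_\alpha=c_v=0$. But then $\deg\Pi_\alpha\le4$, a contradiction. Therefore $\deg C\le2$, and the family is conic by Lemma 2.

*Step 4: conclusion.* If the family is not conic, then $a(\cdot,0)=0$ by Step 3, and $b(\cdot,0)$ and $c(\cdot,0)$ are constant by (12).

If the family is conic, Lemma 3 shows that $\omega(\beta,1/w)$ satisfies (8) with coefficients $(2h(\alpha)+qv,\,0,\,0)$. For a given $\alpha$, subtract from $g$ the multiple of this function that makes $a(\alpha,0)$ vanish, and apply (12) to the difference. This shows that $a(\cdot,0)/(2h)$, $b(\cdot,0)$ and $c(\cdot,0)$ have zero derivative at $\alpha$. Since $\alpha$ is arbitrary, they are constant.

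In both cases, the claimed formula for $g$ holds on the part of the box where $v=0$. There $\partial w/\partial\alpha=\psi''(\alpha)(\alpha-\beta)>0$ along the surface, so the points $(\beta,w)$ fill an open set. Analyticity gives the formula everywhere.

Finally, if the original $a$ and $b$ vanish, then $\partial g=0$ on $\mathcal K$. The coefficients $a$ and $b$ of Step 1 then vanish too, and (12) makes $g$ constant. ∎

#### Proof of Theorem 2

The stated scores are exact by Theorem 1. For the converse, let $\Phi$ be exact. Negating the outputs exchanges $m$ with $k-m$ and preserves (5), so we may assume $m\le k-2$. Call the alternatives other than $m$ and $m+1$ *outer*. There are at least five of them, and $k$ is one.

*Step 1: a family of optimal allocations.* A *configuration* consists of parameters $\theta_1>\dots>\theta_k$ and a point $\eta_0\in(\theta_{m+1},\theta_m)$. Set $(n_m,n_{m+1})=(1/v,1/w)$ at the *central triple* $(\theta_{m+1},\eta_0,\theta_m)$. For outer alternatives, define $n_j$ by $G_{mj}(n)=1$ and $n_i$ by $G_{i,m+1}(n)=1$.

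These values exist, are unique, and depend analytically on the configuration. Indeed, by (10), $v$ decreases from $D(\alpha,\beta)$ to $0$ as $\eta$ runs from $\beta$ to $\alpha$, and $1/n_m<D(\theta_m,\theta_{m+1})<D(\theta_m,\theta_j)$. The argument for $n_i$ is symmetric.

For outer $i$ and $j$, put

$$\rho=\frac{D(\theta_m,\eta_0)}{D(\theta_{m+1},\eta_0)},\qquad E_j=\frac{D(\theta_m,\eta_{mj})}{D(\theta_j,\eta_{mj})},\qquad E_i=-\rho\,\frac{D(\theta_{m+1},\eta_{i,m+1})}{D(\theta_i,\eta_{i,m+1})}.$$

When the central triple is fixed, $E_\ell$ and $n_\ell$ depend only on $\theta_\ell$. Primes on these quantities denote derivatives in $\theta_\ell$. Consider the conditions

- (a) $G_{ij}(n)>1$ whenever $i$ and $j$ are both outer, and $\sum_{j\text{ outer}}\sigma_j^2E_j<\sigma_m^2$;
- (b) $\sum_{\ell\text{ outer}}\sigma_\ell^2E_\ell=\sigma_m^2-\rho\,\sigma_{m+1}^2$;
- (c) the vectors $(E_\ell',n_\ell')$ of the outer alternatives are pairwise linearly independent, and $E_k'n_k''-E_k''n_k'\ne0$.

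Under (a) and (b), $n$ solves (2). To see this, take

$$\lambda_{mj}=\frac{\sigma_j^2}{D(\theta_j,\eta_{mj})},\qquad\lambda_{i,m+1}=\frac{\sigma_i^2}{D(\theta_i,\eta_{i,m+1})},\qquad\lambda_{m,m+1}=\frac{\sigma_m^2-\sum_{j\text{ outer}}\sigma_j^2E_j}{D(\theta_m,\eta_0)}$$

for outer $i$ and $j$, and set the other multipliers to zero. Equation (4) for alternative $m+1$ is equivalent to (b), and the other equations hold by construction.

*Step 2: some configuration satisfies (a)–(c).* First let $\psi(\theta)=\theta^2/2$. A pair is then binding exactly when $1/n_i+1/n_j=(\theta_i-\theta_j)^2/2$, and

$$\rho=n_{m+1}^2/n_m^2,\qquad E_j=n_j^2/n_m^2,\qquad E_i=-n_i^2/n_m^2.$$

Fix distinct outer parameters, positive for the top alternatives and negative for the others. Take $\theta_m=\delta=-\theta_{m+1}$ with $\delta>0$ small. Uniformly in $\eta_0$, we have $1/n_\ell=\theta_\ell^2/2+O(\delta)$ for outer $\ell$, and $n_m\ge1/(2\delta^2)$. As $\delta\to0$, it follows that $E_j\to0$ and

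$$G_{ij}(n)\to\frac{(\theta_i-\theta_j)^2}{\theta_i^2+\theta_j^2}>1$$

for outer $i$ and $j$. Thus (a) holds for a small fixed $\delta$.

Condition (b) reads $\sum_i\sigma_i^2n_i^2=\sum_j\sigma_j^2n_j^2$. Only $n_m$ diverges as $\eta_0\uparrow\delta$, and only $n_{m+1}$ diverges as $\eta_0\downarrow-\delta$. Hence (b) holds for some $\eta_0$.

For (c), note that $(E_\ell',n_\ell')=n_\ell'\,(\pm2n_\ell/n_m^2,\ 1)$. Here $n_\ell'\ne0$, the sign identifies the group, and the $n_\ell$ are distinct within each group. Also, $E_k'n_k''-E_k''n_k'=-2(n_k')^3/n_m^2\ne0$.

For general $\psi$, fix $\theta_0\in\Theta$ and put

$$\psi_\varepsilon(s)=\frac{D(\theta_0+\varepsilon s,\theta_0)}{\varepsilon^2\psi''(\theta_0)}.$$

This is jointly analytic in $(s,\varepsilon)$ near $\varepsilon=0$, where it equals $s^2/2$. Conditions (a) and (c) are open. Since $E_k'\ne0$, the implicit function theorem preserves (b) for small $\varepsilon>0$ through a small change in the $k$-th parameter. Returning from $\psi_\varepsilon$ to $\psi$ changes the parameters affinely, multiplies all $n_\ell$ by one constant, and leaves $\rho$, $E_\ell$ and $G_{ij}(n)$ unchanged. So (a)–(c) hold for $\psi$.

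*Step 3: separation of one term.* This step adapts the standard treatment of Pexider's equation (Aczél 1966). Work in a neighborhood of the configuration from Step 2 in which (a) and (c) hold. Fix $z$ close to its optimal rate, and let $\mathcal S$ be the set of configurations in the neighborhood that satisfy (b) and $\sum_\ell\sigma_\ell^2n_\ell=1/z$.

By (c) and the implicit function theorem, $\mathcal S$ is a nonempty manifold. Near any of its points, the two constraints can be solved for any two outer parameters. The central triple and the other outer parameters then serve as free coordinates.

Put $F_\ell(\theta,n)=f_\ell(\psi'(\theta),z\sigma_\ell^2n,z)/\sigma_\ell^2$, which is analytic for $\theta\in\Theta$ and $0<n<1/(z\sigma_\ell^2)$. Every configuration in $\mathcal S$ is optimal with rate $z$, so $\sum_\ell\sigma_\ell^2F_\ell(\theta_\ell,n_\ell)=0$ on $\mathcal S$. Apply the Lagrange multiplier rule with the central triple fixed. At each point of $\mathcal S$, there are numbers $A$ and $B$ such that

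$$\frac d{d\theta_\ell}F_\ell(\theta_\ell,n_\ell)=AE_\ell'+Bn_\ell'\qquad\text{for all outer }\ell.\tag{13}$$

Choose four outer alternatives other than $k$, and solve the constraints for the parameters of two of them. By (c), equations (13) for the other two determine $A$ and $B$. In these coordinates, $A$ and $B$ therefore do not depend on $\theta_k$.

Now vary only the free coordinates $\theta_k$, $\theta_m$ and $\eta_0$. By (10), $(\beta,\alpha,v)=(\theta_k,\theta_m,1/n_m)$ ranges over an open set. By Lemma 1(i), $E_k=v^2H$ and $n_k=1/w$. Integrating (13) for $\ell=k$ shows that $g(\beta,w)=F_k(\beta,1/w)$ satisfies (8). Lemma 4 gives

$$F_k(\theta,n)=a_0\,\omega(\theta,n)+b_0n+c_0.$$

Here and below, terms containing $\omega$ or $\Phi_0$ are absent if the family is not conic.

*Step 4: the remaining terms.* Define

$$\tilde F_i=F_i+a_0\omega-b_0n,\qquad\tilde F_j=F_j-a_0\omega-b_0n.$$

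By Theorem 1, $\sum_\ell\sigma_\ell^2\tilde F_\ell$ is constant on $\mathcal S$. Hence (13) holds for the $\tilde F_\ell$, with multipliers that again do not depend on $\theta_k$. Since $\tilde F_k$ is constant, the last condition in (c) forces both multipliers to vanish at every point of $\mathcal S$.

It follows that each outer $\tilde F_j$ satisfies (8) with $a=b=0$, so it is constant by Lemma 4. Applying that lemma to the negated outputs shows that each outer $\tilde F_i$ is constant.

Consequently, $\sigma_m^2\tilde F_m+\sigma_{m+1}^2\tilde F_{m+1}$ is constant on an open set of central triples. This is again (8) with $a=b=0$, so $\tilde F_{m+1}$ is constant. Then $\tilde F_m$ is constant on an open set, and hence everywhere.

We have shown that, for each $z$ in an interval,

$$\Phi(\mu,r,z)=a(z)\Phi_0(\mu,r,z)+b(z)\sum_\ell r_\ell+c(z)$$

for all $\mu\in M^k$ and $r\in(0,1)^k$. Evaluating at a point of $\mathcal S$ gives $c(z)=-b(z)$. The coefficients $a(z)$ and $b(z)$ can be read from the first two $r_k$-derivatives of $\Phi$ at one fixed $(\mu,r)$, so they extend analytically to all $z>0$. The identity theorem then gives the formula everywhere. ∎

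#### Proof of Corollary 1

By Theorem 2(i), $\Phi$ is not exact. By continuity, $\Phi(\mu,r^*,z^*)\ne0$ on a nonempty open set of instances. Fix one of them.

On the event $r^{(t)}\to r^*$, every alternative is sampled infinitely often. Almost surely on this event, the sample means converge, their order is eventually correct, and the score eventually has a fixed nonzero sign. One of the two groups then receives no further replications. This contradicts $r^*>0$, so the event has probability zero. ∎

### A.3. Proof for Section 5

#### Proof of Theorem 3

Rescale the outputs so that $\mu_m-\mu_{m+1}=1$. Put $d_i=\mu_i-\mu_m$, $d_j=\mu_{m+1}-\mu_j$ and $u_\ell=2/n_\ell$. Problem (2) becomes the minimization of the cost $\sum_\ell2\sigma_\ell^2/u_\ell$ over $u>0$, subject to

$$u_i+u_j\le(1+d_i+d_j)^2.$$

The positive vectors for which all pairs containing $m$ or $m+1$ are binding are

$$u_i(s)=d_i^2+2d_i+s,\qquad u_j(s)=d_j^2+2d_j+1-s,\qquad0<s<1.$$

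They are feasible, because

$$N_{ij}:=u_i(s)+u_j(s)=(1+d_i+d_j)^2-2d_id_j.$$

Their cost is strictly convex in $s$ and diverges at both endpoints. Its derivative vanishes exactly when (1) holds. Thus $r^{\mathrm b}$ exists and is unique, and $1/z(\mu,r^{\mathrm b})$ is the minimum of the cost over $s$.

*Lower bound.* Let $u^*$ be optimal and put $\gamma=(1+\sqrt2)/2$. Feasibility gives $u_i^*+u_j^*\le N_{ij}+2d_id_j$. The pairs $(i,m+1)$ and $(m,j)$ give

$$u_i^*+u_j^*\le(1+d_i)^2+(1+d_j)^2=N_{ij}+1.$$

With $p=\sqrt{d_id_j}$, we have $N_{ij}\ge1+4p+2p^2$. Therefore

$$\frac{u_i^*+u_j^*}{N_{ij}}\le1+\frac{\min\{2p^2,1\}}{1+4p+2p^2}\le1+\frac1{2+2\sqrt2}=\gamma,\tag{14}$$

since the middle fraction increases up to $p=1/\sqrt2$ and decreases afterwards.

Let

$$s=\max_i\,(u_i^*/\gamma-d_i^2-2d_i),\qquad s'=\max_j\,(u_j^*/\gamma-d_j^2-2d_j).$$

Taking $i=m$ and $j=m+1$ shows that $s,s'>0$, and (14) gives $s+s'\le1$. Hence $s\in(0,1)$ and $u_\ell(s)\ge u_\ell^*/\gamma$ for every $\ell$. The cost of $u(s)$ is then at most $\gamma/z^*$, so $z(\mu,r^{\mathrm b})\ge z^*/\gamma=2(\sqrt2-1)z^*$.

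*Sharpness.* Let $2\le m\le k-2$. Take $d_1=d_k=1/\sqrt2$, with the other means in any admissible positions. Set $\sigma_1=\sigma_k=1$, and let all other variances tend to zero. For every $s$, the cost of $u(s)$ is at least

$$\frac2{u_1(s)}+\frac2{u_k(s)}\ge\frac8{N_{1k}}=\frac8{2+2\sqrt2}.$$

For $0<\varepsilon\le1/2$, take $u_1=u_k=(1+1/\sqrt2)^2-\varepsilon$ and $u_\ell=\varepsilon$ for the other alternatives. This vector is feasible, because $2(1+1/\sqrt2)^2=(1+\sqrt2)^2$. Letting the other variances and then $\varepsilon$ tend to zero, its cost tends to $8/(3+2\sqrt2)$. Consequently,

$$\inf\frac{z(\mu,r^{\mathrm b})}{z^*}\le\frac{2+2\sqrt2}{3+2\sqrt2}=2(\sqrt2-1).\qquad∎$$
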